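# Outdated State Feedback Gives Unbounded Secrecy Gains over the Degraded Multiple-Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite state multiple-access wiretap channel (FS-MAC-WT) with delayed feedback in the case where state feedback appears to be useless: the channel is physically degraded, the states are i.i.d. and known to both receivers, and the delays are positive. In this case state feedback cannot raise the secrecy sum capacity, and the inner bound of Dai et al. reduces to a region achievable without feedback. We construct finite-alphabet channels on which state feedback to one transmitter, with any finite delay, multiplies the largest secrecy rate of the other transmitter by an arbitrarily large factor. The comparison is with all codes without feedback, and the secrecy capacity region with feedback is determined exactly. The gap is the largest possible. For every channel in this class, the regions with and without state feedback lie between a rectangle and a triangle with the same maximum sum rate. Either extreme can be attained while the other is approached, but both cannot be attained when the sum capacity is positive.

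## I. Introduction

A wireless transmitter usually learns the channel state from its receiver, and the report may be out of date when it arrives. Whether such a report can protect a message is a basic question in physical layer security, the subject that began with Wyner's degraded wiretap channel [1]. Tekin and Yener [2] introduced the multiple-access version of this channel, and Yassaee and Aref [3] proved a random binning inner bound for its discrete memoryless case under strong secrecy. Outer bounds were studied by Ekrem and Ulukus [4].

For Markov channels whose state is known to the receiver, Viswanathan [5] found the capacity with delayed feedback, and Basher et al. [6] solved the multiple-access problem with delayed state feedback. Later, Dai, Ma and Luo [7] found the secrecy capacity of the degraded single-user wiretap channel in this setting. In all three results the delayed state serves only to predict the current one, so it is worthless when the states are i.i.d. Dai, Ma, Xiao, Tang and Fan [8] then combined these models into the FS-MAC-WT with delayed feedback. Their inner bound for state feedback also uses the delayed states only for prediction. For degraded channels it differs from their outer bound only in the admissible input distributions.

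Past values of an i.i.d. state are known to help in other situations. They can be described to a receiver that does not know them [9]. They yield a key if the eavesdropper does not know them [10], [11]. They also help on non-degraded broadcast and wiretap channels, where each receiver sees something that the other misses [12]–[14]. None of these mechanisms is available when both receivers know the state and the channel is physically degraded. Recently, Hayashi and Chen [15] separated adaptive from non-adaptive coding on two-way wiretap channels. Their encoders adapt to received signals, whereas ours see only public noise that is independent of the messages.

In this paper, we show that outdated states can nevertheless change an individual secrecy rate of a degraded FS-MAC-WT by an unbounded factor. Thus the state feedback inner bound of [8] is not within any constant factor of the secrecy capacity region. Channel prefixing and multi-letter extensions cannot repair it as long as the codewords ignore past states. To our knowledge, even a strict gain from state feedback was not known for this class of channels. The main step is a converse for arbitrary codes without feedback. Our examples have very large alphabets and use a function whose existence is proved by the probabilistic method.

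The construction combines the multi-frequency channel of Chang and Wolf [16], the idea of Alpern and Schneider [17] that hiding the sender of a signal creates a secret bit, and a two-source extractor [18]. The converse tracks the dependence between the inputs, as in the dependence balance bounds of [19], [20]. It uses a weighted form of an inequality of Kaced, Romashchenko and Vereshchagin [21] (see [22] for overlapping rectangles), and a form of the wringing or pinning technique [23]–[25].

Logarithms are to base 2, $X^N$ denotes $(X_1,\ldots,X_N)$, and $1[\cdot]$ is an indicator. Section II states the model and the main results, Section III constructs the example, and Section IV is a summary. The remaining proofs are in the appendices.

## II. Definitions and the Main Results

### A. Channel Model

All alphabets are finite. Given the states, the channel $P_{YZ|X_1X_2S}$ is memoryless. The legal receiver observes $(Y^N,S^N)$ and the eavesdropper observes $(Z^N,S^N)$. We call the channel a *degraded i.i.d. channel* if the states are i.i.d. and

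$$P_{YZ|X_1X_2S}=P_{Y|X_1X_2S}\,P_{Z|YS}.$$

This is a special case of the model of [8]. In our examples $Z$ is a function of $Y$.

### B. Code Description

Transmitter $j\in\{1,2\}$ has a uniform message $W_j\in\mathcal W_j$ and private randomness $\Omega_j$. These four variables and the state sequence are mutually independent. With delayed state feedback, the inputs are

$$X_{j,i}=f_{j,i}(W_j,\Omega_j,S^{i-d_j}),\qquad 1\le d_2\le d_1\le\infty .$$

Here $S^t$ is empty for $t\le0$, so $d_j=\infty$ means that transmitter $j$ has no feedback. A pair $(R_1,R_2)$ is achievable if, for every $\eta>0$ and all large $N$, some code has average error probability at most $\eta$ and satisfies

$$\tfrac1N\log|\mathcal W_j|\ge R_j-\eta\quad(j=1,2),\qquad \tfrac1N I(W_1,W_2;Z^N,S^N)\le\eta .$$

The achievable pairs form the region $\mathcal C_s$. We write $\mathcal C_{sf}$ for the region when transmitter $j$ also receives $Y^{i-d_j}$, and $\mathcal C_0$ for the region without feedback.

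We use the following known coding theorem, with $S$ regarded as part of both outputs ([3], or the one-state case of [8, Theorem 3]). For every distribution $P_QP_{X_1|Q}P_{X_2|Q}P_S$, all nonnegative pairs satisfying

$$
\begin{aligned}
R_1&\le I(X_1;Y|X_2,S,Q)-I(X_1;Z|S,Q),\\
R_2&\le I(X_2;Y|X_1,S,Q)-I(X_2;Z|S,Q),\\
R_1+R_2&\le I(X_1,X_2;Y|S,Q)-I(X_1,X_2;Z|S,Q)
\end{aligned}\tag{2.1}
$$

are achievable without feedback. For i.i.d. states and positive delays, the union of these regions is the inner bound $\mathcal C_s^{in}$ of [8, Theorem 3], because the delayed states in that bound can be absorbed into $Q$.

### C. Main Results

Define the rectangle and the triangle

$$\mathcal R(C_1,C_2)=[0,C_1]\times[0,C_2],\qquad \mathcal T(C)=\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le C\}.$$

For a degraded i.i.d. channel, let

$$C=\max_{P_{X_1}P_{X_2}}I(X_1,X_2;Y|Z,S),\tag{2.2}$$

where the inputs are independent of $S$. Theorem 1 limits what state feedback can do, and Theorems 2 and 3 show that these limits are sharp.

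**Theorem 1.** *For every degraded i.i.d. channel and all $1\le d_2\le d_1\le\infty$, the following hold.*

*(a) There are $C_1,C_2\ge0$ with $C_1+C_2=C$ such that*

$$\mathcal R(C_1,C_2)\subseteq\mathcal C_s^{in}\subseteq\mathcal C_0\subseteq\mathcal C_s\subseteq\mathcal T(C).$$

*(b) If $\mathcal C_s^{in}$ meets the line $R_1+R_2=C$ in only one point, then so does $\mathcal C_s$. In particular, if $C>0$ and $\mathcal C_0$ is a rectangle, then $\mathcal C_s\ne\mathcal T(C)$.*

*Proof:* See Appendix C. Part (a) is the standard sum rate argument for degraded channels. ∎

**Theorem 2.** *Let $\epsilon>0$ and let $\beta\in[0,1]$ be rational. There is a degraded i.i.d. channel with $C>0$ such that*

$$\mathcal C_0\subseteq\mathcal R\big((\beta+\epsilon)C,\ (1-\beta+\epsilon)C\big),$$

*while for all $1\le d_2\le d_1\le\infty$ with $d_2<\infty$,*

$$\mathcal C_s=\mathcal C_{sf}=\mathcal T(C).$$

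*Proof:* See Section III-B. ∎

For $\beta=0$, the largest secrecy rate of transmitter 1 rises from at most $\epsilon C$ to exactly $C$ when transmitter 2 alone is told old states. On these channels output feedback adds nothing to state feedback, although $\mathcal C_{sf}$ is much larger than $\mathcal C_s^{in}$.

By Theorem 1(b), $\epsilon$ cannot be replaced by zero. It can instead be moved to the other region.

**Theorem 3.** *Let $\epsilon\in(0,1)$ and let $\beta\in(0,1)$ be rational. There is a degraded i.i.d. channel with $C>0$ such that, for all $1\le d_2\le d_1\le\infty$ with $d_2<\infty$,*

$$\mathcal C_0=\mathcal C_s^{in}=\mathcal R\big(\beta C,(1-\beta)C\big),\qquad \mathcal C_s\supseteq\mathcal T\big((1-\epsilon)C\big).$$

*Proof:* See Section III-B. ∎

## III. Degraded Frequency-Hopping Example

### A. Construction of the Channel

Fix an integer $m\ge32$, and put

$$k=m^9,\qquad q=2^k,\qquad M=m^{15},\qquad \alpha=\frac mq,\qquad\delta=\frac1{32m}.\tag{3.1}$$

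Elements of $\mathbb Z_q$ are called tones. We fix a function $h$ with the following extractor property [18], which is proved in Appendix A.

**Lemma 1.** *There is a function $h:\mathbb Z_q^M\times\mathbb Z_q^M\to\mathbb Z_q$ such that*

$$\sum_{\mathbf a,\mathbf b:\ h(\mathbf a,\mathbf b)=\theta}\mu(\mathbf a)\nu(\mathbf b)\le\frac2q$$

*for every $\theta$ and all $\mu,\nu:\mathbb Z_q^M\to[0,q^{-2}]$ of total mass at most one.*

For $\rho\in(0,1)$, a *$\rho$-reading* of $(\mathbf a,\mathbf b)\in\mathbb Z_q^M\times\mathbb Z_q^M$ is the random tuple $(\Theta,L_1,\ldots,L_M)$, where

$$\Theta=h(\mathbf a,\mathbf b),\qquad L_j=\{a_j,\ b_j+\Theta\}\cup D_j .$$

Each decoy set $D_j$ contains each tone independently with probability $\rho$. Decoy sets are independent across coordinates and across readings. Thus $L_j$ lists the active tones in band $j$ without saying who sent them.

Given integers $C_1,C_2\ge0$, the channel is defined as follows.

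- The inputs are $X_1=(\mathbf A',\mathbf A,U_1)$ and $X_2=(\mathbf B',\mathbf B,U_2)$, where the bold variables lie in $\mathbb Z_q^M$ and $U_j\in\{0,1\}^{C_j}$.
- The state $S$ is uniform on $\mathbb Z_q^M$.
- The eavesdropper's output is $Z=(Z',Z'')$, where $Z'$ is an $\alpha$-reading of $(\mathbf A',\mathbf B'+S)$ and $Z''$ is a $\delta$-reading of $(\mathbf A,\mathbf B)$.
- The legal receiver's output is $Y=(Z,U_1,U_2)$.

This is a degraded i.i.d. channel with $C=C_1+C_2$.

The idea is that one transmitter can use the other's secure link to the extent that their inputs are dependent given the public output. Two readings of the same pair usually identify the two transmitted tones in a band, but not their senders. This creates almost one bit of dependence per band.

Three features obstruct such a scheme without feedback. The unknown shift $S$ prevents the transmitters from presenting the same pair to both readings. The offset $\Theta$ prevents them from agreeing beforehand on a small common set of tones. Finally, a $\delta$-reading reveals only $O(\log m)$ bits about a $k$-bit tone, so repeating it is slow.

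### B. Capacity Results on the Example

The following two propositions make these ideas precise. They are proved in Appendices A and B, respectively.

**Proposition 1.** *Let $\mathbf A,\mathbf B$ be independent and uniform on $\mathbb Z_q^M$. Let $Z'$ be an $\alpha$-reading and $Z''$ a $\delta$-reading of the same pair $(\mathbf A,\mathbf B)$. Then*

$$I(\mathbf A;\mathbf B|Z',Z'')\ge 3M/4 .$$

**Proposition 2.** *Let $N\ge1$, and let $F=(\mathbf A'^N,\mathbf A^N)$ and $G=(\mathbf B'^N,\mathbf B^N)$ have arbitrary distributions, with $F$, $G$ and $S^N$ mutually independent. Then*

$$I(F;G|Z^N,S^N)\le 4000\,NM/m .$$

*Proof of Theorem 2:* Take an even $m\ge\max\{32,8000/\epsilon\}$ for which $C_1=\beta M/2$ is an integer, and let $C_2=(1-\beta)M/2$. Then $C=M/2$.

*1) Coding scheme with feedback.* The transmitters choose codewords $(\mathbf a_i,u_{1,i})_{i\le N}$ and $(\mathbf b_i,u_{2,i})_{i\le N}$. They use the channel $N+d_2$ times, with

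$$
\begin{aligned}
&\mathbf A'_i=\mathbf a_i, &&U_{1,i}=u_{1,i}, &&\mathbf A_{i+d_2}=\mathbf a_i,\\
&\mathbf B'_i=\mathbf b_i, &&U_{2,i}=u_{2,i}, &&\mathbf B_{i+d_2}=\mathbf b_i+S_i .
\end{aligned}
$$

Only transmitter 2 uses feedback. All other inputs are zero. Their readings, together with the last $d_2$ states, are independent of the remaining variables.

Both $Z'_i$ and $Z''_{i+d_2}$ are readings of $(\mathbf a_i,\mathbf b_i+S_i)$. We therefore obtain $N$ uses of a memoryless channel without feedback, with outputs $\bar Z_i=(S_i,Z'_i,Z''_{i+d_2})$ and $\bar Y_i=(\bar Z_i,u_{1,i},u_{2,i})$. For independent uniform inputs, the three bounds in (2.1) for this channel are

$$C_1+I(\mathbf A;\mathbf B|\bar Z),\qquad C_2+I(\mathbf A;\mathbf B|\bar Z),\qquad C.$$

Since $\mathbf B+S$ is uniform and independent of $(\mathbf A,S)$, Proposition 1 gives $I(\mathbf A;\mathbf B|\bar Z)\ge3M/4>C$. Hence $\mathcal T(C)\subseteq\mathcal C_s$.

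*2) Converse with feedback.* Even with output feedback, secrecy and Fano's inequality give

$$N(R_1+R_2)\le I(W_1,W_2;Y^N|Z^N,S^N)+o(N)\le H(U_1^N,U_2^N)+o(N)\le NC+o(N).$$

Thus $\mathcal C_s=\mathcal C_{sf}=\mathcal T(C)$.

*3) Converse without feedback.* In the same way, $NR_1\le I(W_1;Y^N|Z^N,S^N)+o(N)$. Without feedback, $W_1\to F\to G\to U_2^N$ is a Markov chain given $(Z^N,S^N)$. By Proposition 2,

$$I(W_1;Y^N|Z^N,S^N)\le NC_1+I(W_1;U_2^N|Z^N,S^N)\le NC_1+4000\,NM/m .\tag{3.2}$$

So $R_1\le C_1+8000C/m\le(\beta+\epsilon)C$. The bound on $R_2$ is obtained by exchanging the transmitters. ∎

Since $\log|\mathcal X_j|\le3m^{24}$, the gain for $\beta=0$ is at least a constant times $(\log|\mathcal X_1\times\mathcal X_2|)^{1/24}$.

*Proof of Theorem 3:* Write $\beta=c_1/(c_1+c_2)$ with positive integers $c_1,c_2$. Choose an integer $\ell\ge2/\epsilon$, and put $m=8000\,\ell(c_1+c_2)$ and $C_j=4000\,c_jM/m$.

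Give transmitter 1 an additional input bit $E$. If $E=0$, the outputs are $Z=0$ and $Y=(0,U_1,U_2)$. If $E=1$, they are $Y=Z=(1,Z',Z'')$. Again $C=C_1+C_2$, and now $\ell C=M/2$. Taking $E=0$ shows that $\mathcal R(C_1,C_2)\subseteq\mathcal C_s^{in}$.

For a code without feedback, condition on a value of the public sequence $E^N$ with $N_1$ ones. The transmitters remain independent. The argument for (3.2), with Proposition 2 applied to these $N_1$ uses, bounds the conditional value of $I(W_j;Y^N|Z^N,S^N)$ by

$$(N-N_1)C_j+4000\,N_1M/m\le NC_j.$$

Hence $\mathcal C_0=\mathcal R(C_1,C_2)$.

With feedback, use frames of $\ell+2$ slots. In each frame, $\ell$ slots have $E=0$, one slot takes the $\alpha$-reading of a new pair, and one takes the $\delta$-reading of the shifted pair read $d_2$ frames earlier. As before, this gives a memoryless channel. Its individual bounds in (2.1) are at least $3M/4$, and its sum bound is $\ell C=M/2$. Therefore $\mathcal T(\ell C/(\ell+2))\subseteq\mathcal C_s$. ∎

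## IV. Summary

For the degraded FS-MAC-WT with i.i.d. states and positive delays, state feedback leaves the secrecy sum capacity unchanged but can completely change how it is shared. The region without feedback can be arbitrarily close to a rectangle while the region with feedback is the whole triangle. So the state feedback inner bound of [8] can be improved by an unbounded factor, and the improvement requires codes that use past states for something other than prediction. Whether outdated states help on small alphabets, or on the scalar degraded Gaussian fading channel of [8], is not settled here.

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1:* Choose the values of $h$ independently and uniformly. Fix $\theta$ and two subsets of $\mathbb Z_q^M$ of size $q^2$. By the Chernoff bound, the probability that more than $2q^3$ of their $q^4$ pairs map to $\theta$ is at most $e^{-q^3/3}$. There are at most $q^{2Mq^2+1}\le e^{3kMq^2}$ choices of $\theta$ and the sets, and $q>9kM$. Hence some $h$ satisfies the claim whenever $\mu$ and $\nu$ are uniform on sets of size $q^2$.

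Any admissible $\mu$ can be increased to a probability vector with entries at most $q^{-2}$, and such a vector is a mixture of these uniform distributions. The same holds for $\nu$, so the general claim follows. ∎

*Proof of Proposition 1:* Let $\Pi$ consist of $\Theta$ and the unordered sets $\{A_j,B_j+\Theta\}$, $j\le M$. The readings depend on the inputs only through $\Pi$. Moreover, $(\mathbf A,\Pi)$ determines $\mathbf B$, and $\Pi$ takes at most $q\,(q(q+1)/2)^M$ values. Hence

$$H(\mathbf A|Z',Z'')\ge H(\mathbf A|\Pi)=2Mk-H(\Pi)\ge M-k-M\log(1+1/q).\tag{A1}$$

Given $(\mathbf B,Z',Z'')$, list the tones of $L'_j\cap L''_j$ in a fixed order, except that $B_j+\Theta$ is placed last. Then $A_j$ is determined by the number of tones preceding it. These tones all lie in $D'_j\cap D''_j$, so their expected number is at most $q\alpha\delta=1/32$. The geometric distribution maximizes entropy on the nonnegative integers for a given mean, and so

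$$H(\mathbf A|\mathbf B,Z',Z'')\le M\left(\tfrac{33}{32}\log\tfrac{33}{32}+\tfrac5{32}\right)\le0.21M.\tag{A2}$$

Subtracting (A2) from (A1) and using (3.1) completes the proof. ∎

## Appendix B. Proof of Proposition 2

Subsection A bounds the dependence created by one public observation, and Subsection B uses this bound to dispose of the $\alpha$-readings. For the $\delta$-readings, Subsections C and D give the eavesdropper a small amount of side information. Subsection E shows that, with this information, the readings create little dependence.

### A. Basic inequalities

For any finite random variables,

$$I(F;G|T,O)-I(F;G|T)=I(F;O|G,T)-I(F;O|T).\tag{B1}$$

This difference is at most $H(O|T)$ in absolute value. It is nonpositive if $O$ is a function of $(F,T)$, is a function of $(G,T)$, or is independent of $(F,G,T)$. The next lemma is proved by the method of [21].

**Lemma 2.** *Suppose that $P(o|f,g,t)\le u_{t,o}(f)v_{t,o}(g)$ whenever $P(f,g,t)>0$, where $u,v\ge0$. Put $\Gamma_t(f,g)=\sum_ou_{t,o}(f)v_{t,o}(g)$. Given $T$, draw $\bar F$ and $\bar G$ independently from $P_{F|T}$ and $P_{G|T}$. Then*

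$$I(F;G|T,O)-I(F;G|T)\le\log \mathbb E\,\Gamma_T(\bar F,\bar G).$$

*Proof:* The left side equals

$$\mathbb E\log\frac{P(O|F,G,T)P(O|T)}{P(O|F,T)P(O|G,T)}\le \mathbb E\log\frac{u_{T,O}(F)\,v_{T,O}(G)\,P(O|T)}{P(O|F,T)P(O|G,T)}.$$

No factor in the last ratio involves both $F$ and $G$. Its expected logarithm is therefore unchanged under the distribution

$$P(t,o)P(f|t,o)P(g|t,o)=P(t)P(f|t)P(g|t)\,\frac{P(o|f,t)P(o|g,t)}{P(o|t)}.$$

Jensen's inequality under this distribution gives the claim. ∎

Let $\mu_\rho$ be the law of a decoy set of density $\rho$. The law of $\{x,y\}\cup D$ satisfies

$$P(L|x,y)=\mu_\rho(L)\,\rho^{-|\{x,y\}|}\,1[x,y\in L]\le\mu_\rho(L)\,\rho^{-2}\,1[x\in L]\,1[y\in L].\tag{B2}$$

The sum over $L$ of the right side is

$$1+(\rho^{-1}-1)\,1[x=y].\tag{B3}$$

### B. Removing the state-dependent readings

Put $n=NM$, so that $Nk=n/m^6$. Because the inputs do not depend on the states, we may condition on all of $Z''^N$ first and then on the pairs $(S_i,Z'_i)$ in turn. Each $S_i$ is still uniform given the inputs and the earlier observations. This is the step that fails with feedback.

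Apply Lemma 2 with $T=(Z''^N,S^{i-1},Z'^{\,i-1})$ and $O=(S_i,Z'_i)$. Let $(\mathbf a',\mathbf b')$ be the inputs at time $i$. By (B2), the conditional probability of $(s,\theta,L_1,\ldots,L_M)$ is at most

$$q^{-M}\prod_{j=1}^M\mu_\alpha(L_j)\,\alpha^{-2}\,1[a'_j\in L_j]\,1[b'_j+s_j+\theta\in L_j].$$

By (B3), summing over the sets, $s$ and $\theta$ gives

$$\Gamma=q\left(1+\frac{\alpha^{-1}-1}{q}\right)^M\le q\left(1+\frac1m\right)^M.$$

Also $I(F;G|Z''^N)=I(\mathbf A^N;\mathbf B^N|Z''^N)$, since $F$ and $G$ are independent and $Z''^N$ depends on them only through $(\mathbf A^N,\mathbf B^N)$. Summing over $i$, we obtain

$$I(F;G|Z^N,S^N)\le I(\mathbf A^N;\mathbf B^N|Z''^N)+2n/m.\tag{B4}$$

From now on, $Z''_i=(\Theta_i,L_{i,1},\ldots,L_{i,M})$. A *cell* is a pair $e=(i,j)$ of a time and a band. The $n$ cells are ordered lexicographically, and $A_e,B_e,L_e$ are the tones and the output set in cell $e$.

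### C. Revealing a few cells

**Lemma 3.** *There is an integer $t\le Nm^4$ with the following property. Let $J$ be a list of $t$ independent uniform cells, independent of the inputs and the channel, and let $V=(J,A_J,B_J)$. Then every finite random variable $\Xi$, jointly distributed with $(\mathbf A^N,\mathbf B^N,V)$, satisfies*

$$\frac1n\sum_eI(B_e;\Xi|V)\le\frac{I(\mathbf B^N;\Xi|V)}{Nm^2}+\frac{2k}{m^2}.$$

*The same holds with $A$ in place of $B$.*

*Proof:* Write $V_t$ for the variable obtained from $t$ cells. Let $\eta^B_t=\frac1n\sum_eH(B_e|V_t)$, and define $\eta^A_t$ similarly. Both sequences are nonincreasing and lie in $[0,k]$. Put $r=Nm^2$. For some $t\in\{0,r,\ldots,(m^2-1)r\}$, their sum drops by at most $2k/m^2$ between $t$ and $t+r$. Fix this $t$.

Given $\Xi$, take a fresh list $J'$ of $r$ independent uniform cells, independent of everything else. The chain rule and subadditivity give

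$$H(B_{J'}|V,J')\ge r\,\eta^B_{t+r}\ge r\left(\eta^B_t-\frac{2k}{m^2}\right),\qquad H(B_{J'}|\Xi,V,J')\le\frac rn\sum_eH(B_e|\Xi,V).$$

The difference of the two left sides is at most $I(\mathbf B^N;\Xi|V)$. This proves the claim for $B$, and the proof for $A$ is identical. ∎

Fix this $V$. The sequences $\mathbf A^N$ and $\mathbf B^N$ remain independent given $V$, and

$$H(V|J)\le2kt\le2n/m^2.\tag{B5}$$

### D. An enlarged transcript

Let $\xi=(\xi_e)$ be i.i.d. Bernoulli variables of mean $\gamma=m^{-6}$, independent of everything above. Note that $\gamma n=Nk$. We build a transcript that starts with $V$. For $i=1,\ldots,N$, it is extended as follows.

1. Append $\mathbf A_i$ if its realized value has conditional probability greater than $q^{-2}$ given $V$, and append $*$ otherwise. Do the same for $\mathbf B_i$. Call time $i$ *open* if both symbols are $*$.
2. Append $\Theta_i$.
3. For each cell $e=(i,j)$ in order, let $T_e$ be the transcript so far, and put
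$$\mathcal L^A_e=\{x:\Pr(A_e=x|T_e)>m^{-2}\}.$$
Let $\tilde A_e=A_e$ if $A_e\in\mathcal L^A_e$, and $\tilde A_e=*$ otherwise. Define $\mathcal L^B_e$ and $\tilde B_e$ similarly. Append $L_e$ and then $\xi_e$. If $\xi_e=1$, also append $\tilde A_e$ and $\tilde B_e$.

Let $T$ be the final transcript. It contains $(Z''^N,V,\xi)$. Given the earlier transcript, each symbol in step 1 has at most $q^2$ possible values, and each of $\tilde A_e,\tilde B_e$ has at most $m^2$. Since $m\ge32$,

$$H(T|Z''^N,V,\xi)\le4Nk+4\gamma n\log m\le n/m^5.\tag{B6}$$

The pair $(J,\xi)$ is independent of the inputs and outputs. So (B1), (B5) and (B6) give

$$I(\mathbf A^N;\mathbf B^N|Z''^N)\le I(\mathbf A^N;\mathbf B^N|T)+2n/m^2+n/m^5.\tag{B7}$$

We follow the conditional mutual information between $\mathbf A^N$ and $\mathbf B^N$ as the transcript grows. It starts at zero. By (B1), each $\Theta_i$ increases it by at most $k$, while the symbols in step 1 and the symbols $\xi_e,\tilde A_e,\tilde B_e$ do not increase it.

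To handle $L_e$, draw $\bar A_e$ and $\bar B_e$ independently from $P_{A_e|T_e}$ and $P_{B_e|T_e}$, and define the collision probability

$$p_e=\Pr\{\text{time $i$ is open and }\bar A_e=\bar B_e+\Theta_i\}.$$

Given the inputs and $T_e$, the set $L_e$ has the law (B2) with $\rho=\delta$ and $(x,y)=(A_e,B_e+\Theta_i)$. If time $i$ is not open, then $T_e$ determines one of these two tones, and we can take $\Gamma=1$ in Lemma 2. If it is open, we take $\Gamma$ from (B3). The increase caused by $L_e$ is therefore at most $\log(1+p_e/\delta)\le p_e/(\delta\ln2)$. Hence

$$I(\mathbf A^N;\mathbf B^N|T)\le Nk+\frac{32m}{\ln2}\sum_ep_e.\tag{B8}$$

### E. Collision analysis

We prove that

$$\frac1n\sum_ep_e\le\frac{85}{m^2}.\tag{B9}$$

*1) The sampled tones.* Let $\Sigma^A_e=(1,\tilde A_e)$ if $\xi_e=1$, and $\Sigma^A_e=0$ otherwise. Write $\Sigma^A$ for the whole sequence and $\Sigma^A_{<e}$ for its part before $e$. Given $(\mathbf A^N,\xi)$, each sampled entry has at most two possible values, so

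$$H(\Sigma^A|\mathbf A^N,\xi)\le\gamma n=Nk.\tag{B10}$$

Given $V$, the pair $(\mathbf A^N,\xi)$ is independent of $\mathbf B^N$. Therefore

$$I(\mathbf B^N;\Sigma^A,\Theta^N|V)\le H(\Sigma^A|\mathbf A^N,\xi)+H(\Theta^N)\le2Nk.\tag{B11}$$

Next, consider the reference law under which the $\Theta_i$ are uniform, the $L_e$ have law $\mu_\delta$, and all are independent. By (B2), the law of $Z''^N$ given any inputs is at most $q^N\delta^{-2n}$ times this law. Thus

$$I(\mathbf A^N,\mathbf B^N;Z''^N|V,\xi)\le Nk+2n\log(32m).$$

Since $\Sigma^A$ is a function of $T$, this bound together with (B6) and (B10) gives

$$
\begin{aligned}
H(\Sigma^A|V,\xi)&\le H(\Sigma^A|\mathbf A^N,\xi)+I(\mathbf A^N,\mathbf B^N;T|V,\xi)\\
&\le 2Nk+2n\log(32m)+n/m^5\ \le\ nm .
\end{aligned}
$$

The coin $\xi_e$ is independent of $(V,\Sigma^A_{<e},\tilde A_e)$, so

$$H(\Sigma^A_e|V,\Sigma^A_{<e})=H(\xi_e)+\gamma H(\tilde A_e|V,\Sigma^A_{<e}).$$

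Summing over $e$ and subtracting $H(\xi)$, we get

$$\frac1n\sum_eH(\tilde A_e|V,\Sigma^A_{<e})=\frac{H(\Sigma^A|V,\xi)}{\gamma n}\le m^7=\frac k{m^2}.\tag{B12}$$

All of these statements also hold with $A$ and $B$ exchanged.

*2) Two further lists.* Define

$$
\begin{aligned}
\Lambda^A_e&=\{x\in\mathbb Z_q:\Pr(\tilde A_e=x|V,\Sigma^A_{<e})\ge q^{-1/8}\},\\
\mathcal A_e&=\{x\in\mathbb Z_q:\Pr(A_e=x|V)\ge q^{-1/4}\},
\end{aligned}
$$

and define $\Lambda^B_e$ and $\mathcal B_e$ similarly. Lists of the first kind have at most $q^{1/8}$ elements, and lists of the second kind have at most $q^{1/4}$.

All the lists, as well as $\Theta_i$, are functions of $T_e$. Also, $(\bar A_e,T_e)$ has the law of $(A_e,T_e)$, and $(\bar B_e,T_e)$ has the law of $(B_e,T_e)$.

*3) Exceptional events.* We bound three events. Each has a counterpart with the same bound, obtained by exchanging $A$ and $B$ and reversing the sign of $\Theta_i$.

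- **Event 1:** $\bar A_e=\bar B_e+\Theta_i$ and $\bar A_e\notin\mathcal L^A_e$. By conditional independence and the definition of $\mathcal L^A_e$, its probability is at most $1/m^2$.

- **Event 2:** $\bar A_e\in\mathcal L^A_e\setminus\Lambda^A_e$. Its probability is at most the probability that $-\log P(\tilde A_e|V,\Sigma^A_{<e})>k/8$. By Markov's inequality and (B12), the average over $e$ is at most $8/m^2$.

- **Event 3:** $\bar B_e+\Theta_i\in\Lambda^A_e$ and $\bar B_e\notin\mathcal B_e$. Its probability $\pi_e$ is unchanged if $\bar B_e$ is replaced by $B_e$. The event then depends only on $(B_e,\Xi,V)$, where $\Xi=(\Sigma^A,\Theta^N)$. Under $P_VP_{B_e|V}P_{\Xi|V}$, it has probability at most $q^{1/8}q^{-1/4}=q^{-1/8}$. Data processing for relative entropy gives $I(B_e;\Xi|V)\ge\pi_ek/8-1$. By Lemma 3 and (B11),
$$\frac1n\sum_e\pi_e\le\frac8k\left(\frac{4k}{m^2}+1\right)\le\frac{33}{m^2}.$$

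*4) The remaining collisions.* Suppose that $\bar A_e=\bar B_e+\Theta_i$ and that none of the six events occurs. Excluding Events 1 and 2 and their counterparts gives $\bar A_e\in\Lambda^A_e$ and $\bar B_e\in\Lambda^B_e$. Excluding Event 3 and its counterpart then gives $\bar B_e\in\mathcal B_e$ and $\bar A_e\in\mathcal A_e$. Therefore

$$h(\mathbf A_i,\mathbf B_i)=\Theta_i\in\mathcal A_e-\mathcal B_e.\tag{B13}$$

Given $V$, the set on the right is fixed and has at most $q^{1/2}$ elements, and $\mathbf A_i,\mathbf B_i$ are independent. If time $i$ is open, each of them takes a value of conditional probability at most $q^{-2}$. By Lemma 1, the probability that time $i$ is open and (B13) holds is at most $2q^{-1/2}\le1/m^2$.

The average of $p_e$ is thus at most $(2(1+8+33)+1)/m^2$, which is (B9).

Finally, $32\cdot85/\ln2<3925$. Combining (B4) and (B7)–(B9),

$$I(F;G|Z^N,S^N)\le n\left(\frac{3927}m+\frac2{m^2}+\frac1{m^5}+\frac1{m^6}\right)\le\frac{4000\,n}m .$$

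This proves Proposition 2. ∎

## Appendix C. Proof of Theorem 1

For a joint law $P$ of the inputs, taken independent of $S$, put

$$\sigma(P)=I(X_1,X_2;Y|Z,S),\qquad g_1(P)=I(X_1;Y|X_2,S)-I(X_1;Z|S),$$

and define $g_2$ symmetrically. By degradedness, $\sigma$ is the sum bound in (2.1) for constant $Q$, and

$$g_1(P)=I(X_1;Y|X_2,Z,S)+I(X_1;X_2|Z,S)-I(X_1;X_2).\tag{C1}$$

For a product law, write $\phi=I(X_1;X_2|Z,S)$. Then

$$g_1\ge\phi,\qquad g_2\ge\phi,\qquad g_1+g_2-\sigma=I(X_1;X_2|Y,S)+\phi\ge\phi .\tag{C2}$$

**Proof of (a).** At a maximizer of (2.2), the inequalities (C2) show that the region (2.1) contains a point with $R_1+R_2=C$. This gives the rectangle.

For a code with state feedback, let $P_i$ be the conditional law of $(X_{1,i},X_{2,i})$ given $S^{i-1}$. It is a product law, and $S_i$ is independent of $(X_{1,i},X_{2,i},S^{i-1})$. Given $S^N$, the channel is memoryless and is used without feedback. Secrecy and Fano's inequality therefore give

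$$N(R_1+R_2)-o(N)\le I(X_1^N,X_2^N;Y^N|Z^N,S^N)\le\sum_i\mathbb E\,\sigma(P_i)\le NC.\tag{C3}$$

**Proof of (b).** We may assume $C>0$. Let $(C_1,C_2)$ be the unique point of $\mathcal C_s^{in}$ on the line, and let $P^*$ be any maximizer of (2.2).

The region (2.1) for $P^*$ meets the line in the points with $\max\{0,C-g_2\}\le R_1\le\min\{C,g_1\}$. By (C2), this interval has length at least $\min\{C,\phi\}$, so $\phi=0$. By (C1), $g_1(P^*)=I(X_1;Y|X_2,Z,S)\le C$, and hence $g_1(P^*)=C_1$.

Since $\phi=0$, the probability $P(z,s|x_1,x_2)$ factors as $u_{z,s}(x_1)v_{z,s}(x_2)$ on the support of $P^*$, which is a product set. For every joint law $P$ on this set, Lemma 2 applies with $\Gamma=1$. Then (C1) gives $g_1(P)\le I(X_1;Y|X_2,Z,S)$, and the right side is concave in $P$. Thus the upper concave envelope $\hat g_1$ of $g_1$ over joint laws satisfies $\hat g_1(P^*)\le C_1$.

The envelope is bounded and upper semicontinuous. For $\eta>0$, the product laws with $\hat g_1\ge C_1+\eta$ therefore form a compact set containing no maximizer of $\sigma$. So there is $\lambda\ge0$ such that, for all product laws $P$,

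$$\hat g_1(P)\le C_1+\eta+\lambda\,(C-\sigma(P)).\tag{C4}$$

Now consider any code with state feedback, and let $Q_i=(Z^{i-1},S^{i-1})$. Following the degraded converse in [8],

$$
\begin{aligned}
NR_1-o(N)&\le I(X_1^N;Y^N,X_2^N|Z^N,S^N)\\
&=I(X_1^N;Y^N|X_2^N,S^N)-I(X_1^N;Z^N|S^N)\\
&\le\sum_i\big[I(X_{1,i};Y_i|X_{2,i},S_i,Q_i)-I(X_{1,i};Z_i|S_i,Q_i)\big]\\
&\le\sum_i\mathbb E\,\hat g_1(P_i).
\end{aligned}
$$

The equality uses degradedness and the independence of the input sequences given $S^N$. For the next step, expand by the chain rule, insert $Z^{i-1}$ beside $Y^{i-1}$ by degradedness, and drop conditioning in the positive entropy terms. The future states can be omitted because they are independent of all variables up to time $i$.

Together with (C3) and (C4), this gives $R_1\le C_1+\eta+\lambda(C-R_1-R_2)$. Since $\eta$ is arbitrary, every achievable pair on the line $R_1+R_2=C$ has $R_1\le C_1$. By symmetry it also has $R_2\le C_2$, so it equals $(C_1,C_2)$. ∎
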